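\documentclass[reqno,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sfP}{{\sf P}}
\newcommand{\sfr}{{\sf r}}
\newcommand{\sfe}{{\sf e}}
\newcommand{\sfi}{{\sf i}}
\renewcommand{\d}{{\mathrm d}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cons}{\mathscr{E}}
\newcommand{\probt}{\mathscr P_2(\R^n)}
\newcommand{\Id}{{\rm Id}}
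\newcommand{\KL}{{\rm KL}}
\newcommand{\rH}{{\rm H}}
\newcommand{\rI}{{\rm I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\title{A dimension-free remainder term in the entropic Costa inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We add a remainder term to Tamanini's extension of Costa's concavity theorem, for entropic interpolations in $\R^n$ between arbitrary marginals with finite second moments. At each time the normalized deficit bounds, linearly and with a constant independent of $n$, the cost of splitting the interpolation into countably many almost disjoint, almost Gaussian pieces with almost affine velocities. The linear rate is optimal for $n\geq2$, and the number of pieces cannot be bounded. For the heat flow this is a stability theorem for Costa's inequality. We also show that equality in Tamanini's inequality holds exactly between concentric isotropic Gaussians, Dirac masses included.
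\end{abstract}

\tableofcontents

\section{Introduction and statement of the result}

The entropy, entropy power and Fisher information of a probability density $u$ on $\R^n$ are
\[
\cH(u) := -\int u\log u, \qquad \cN(u) := \exp\Big(\frac2n\cH(u)\Big), \qquad \cI(u) := \int|\nabla\log u|^2u .
\]
Unless specified, integrals are taken with respect to the Lebesgue measure, and we set $\cN:=0$ on measures without a density. Let $\sfP_t=e^{t\Delta}$ be the heat semigroup and $\sfr_t$ its kernel. Costa's theorem \cite{Costa85} (see \cite{Dembo89,Villani00} for short proofs) states that
\begin{equation}\label{eq:costa}
\frac{\d^2}{\d t^2}\cN(\sfP_tu)\leq0,\qquad t>0.
\end{equation}

Tamanini \cite{Tamanini20} extended \eqref{eq:costa} to entropic interpolations, whose definition we now recall. Let $T>0$ and let $\mu,\nu$ belong to $\probt$, the set of probability measures with finite second moment. There are measures $f,g$, having positive finite densities with respect to $\mu,\nu$ respectively, such that
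\begin{equation}\label{eq:coupling}
\sfr_T(z,z')\,f(\d z)\,g(\d z')\quad\text{is a coupling of $\mu$ and $\nu$},
\end{equation}
and they are unique up to $(f,g)\mapsto(cf,g/c)$; see \cite{RT93} and \cite[Theorem 4.2]{Nutz}. The $T$-entropic interpolation and its velocity field are
\[
\rho_t:=\sfP_tf\,\sfP_{T-t}g,\qquad v_t:=\nabla\log\sfP_{T-t}g-\nabla\log\sfP_tf,\qquad 0<t<T,
\]
with $\rho_0:=\mu$ and $\rho_T:=\nu$. The energy $\cons_T(\mu,\nu):=\frac12\int|v_t|^2\rho_t-\frac12\cI(\rho_t)$ is constant in time. If $\nu=\sfP_T\mu$, then $\rho_t=\sfP_t\mu$ and the energy vanishes. The main theorem of \cite{Tamanini20} is the inequality
\begin{equation}\label{eq:tam}
\frac{\d^2}{\d t^2}\cN(\rho_t)\leq\frac4{n^2}\cN(\rho_t)\,\cI(\rho_t)\,\cons_T(\mu,\nu),
\end{equation}
proved when each of $f,g$ is a bounded function with either bounded support or Schwartz-type derivatives. (The marginals then decay rapidly, so they lie in $\probt$.)

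Related bounds are known. Ripani \cite{Ripani19} had shown that $\cN(\rho_t)^{1/2}$ is concave. The sharper estimate $(\cN^{1/2})''\leq-\cN^{1/2}\cI^2/n^2$ is equivalent to an intermediate step in \cite{Tamanini20}, and is stated by Wang and Li \cite{WangLi} on closed manifolds with non-negative Ricci curvature. Shenfeld \cite{Shenfeld23} proved a matrix version of it for sufficiently regular flows in flat space. As in Villani's proof of \eqref{eq:costa}, the gap in these estimates is an integral of squared Hessians. Such a formula identifies the extremals, but it does not say what $\rho_t$ looks like when the gap is merely small. Closeness to a Gaussian is false: a mixture of distant translates of an isotropic Gaussian almost saturates \eqref{eq:costa}.

\bigskip

We prove that these mixtures are the only obstruction, with an estimate that depends neither on the dimension nor on the number of components. To state it, let $\gamma_c$ be the Gaussian density with mean $c$ and covariance $\Id$, and put $\gamma:=\gamma_0$. A \emph{splitting} is a finite or countable family $(\chi_k,c_k,b_k)_k$, where $c_k,b_k\in\R^n$ and the $\chi_k$ are smooth positive functions with $\sum_k\chi_k\equiv1$. Given a smooth positive density $\rho$ and a vector field $w$, the \emph{cost} of the splitting is
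\begin{equation}\label{eq:cost}
\sum_k\int\bigg(\Big|\nabla\log\frac{\chi_k\rho}{\gamma_{c_k}}\Big|^2+|w-b_k|^2+|\nabla\log\chi_k|^2+\log\frac1{\chi_k}\bigg)\chi_k\rho ,
\end{equation}
and $\cD(\rho,w)$ denotes the infimum of the cost over all splittings. The first term compares each piece $\chi_k\rho$ with a Gaussian in relative Fisher information. The second asks $w$ to be nearly constant on each piece, and the last two penalize the overlap between pieces. One has $\cD(\rho,w)=0$ only if $\rho$ is some $\gamma_c$ and $w$ is constant (Remark \ref{rem:zero}).

Along an entropic interpolation we use the length scale and the expansion rate
\[
\sigma_t:=\sqrt{\frac{n}{\cI(\rho_t)}},\qquad\lambda_t:=\frac1n\int(\dive v_t)\,\rho_t,
\]
and we define two non-negative quantities:
\[
\cR_t:=\min_{a\in\R}\int|v_t+a\nabla\log\rho_t|^2\rho_t,\qquad
\cD_t:=\cD(\tilde\rho,\tilde w),
\]
where $\tilde\rho(x):=\sigma_t^n\rho_t(\sigma_tx)$ and $\tilde w(x):=\sigma_t\big(v_t(\sigma_tx)-\lambda_t\sigma_tx\big)$. Thus $\cD_t$ measures how far $(\rho_t,v_t)$ is from a family of separate Gaussian clouds of variance $\sigma_t^2$, each translating at its own velocity and all expanding at rate $\lambda_t$.

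\begin{Theorem}\label{thm:main}
Let $n\geq1$, $T>0$ and $\mu,\nu\in\probt$. Then the entropy power of the $T$-entropic interpolation is continuous on $[0,T]$ and of class $C^2$ on $(0,T)$, and for all $t\in(0,T)$
\begin{equation}\label{eq:main}
\frac{\d^2}{\d t^2}\cN(\rho_t)\leq\frac4{n^2}\cN(\rho_t)\,\cI(\rho_t)\bigg(\cons_T(\mu,\nu)-\frac{\cR_t}2-\frac{10^{-6}\,\cD_t}{2\sigma_t^2}\bigg).
\end{equation}
\end{Theorem}

Without its last term, \eqref{eq:main} is the bound on $(\cN^{1/2})''$ recalled above; the new term is $\cD_t$. We have not tried to optimize the constant. Let the \emph{normalized deficit} $\delta_t$ be the number that turns \eqref{eq:main} into an equality when written in place of $10^{-6}\cD_t$. The theorem then reads
\[
\cD_t\leq10^6\,\delta_t .
\]
Along the heat flow $\cR_t=0$ and $\delta_t=-n^3\cN''/(2\cN\cI^2)$, so we obtain a stability estimate for \eqref{eq:costa}. To our knowledge this special case is also new. In more familiar distances the result takes the following form.

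\begin{Corollary}\label{cor:mixture}
In the setting of Theorem \ref{thm:main}, for each $t\in(0,T)$ there is a finite or countable mixture $\bar\rho=\sum_kp_kG_k$ of Gaussian densities $G_k$ with covariance $\sigma_t^2\Id$ such that each of the quantities
\[
\KL(\rho_t\,|\,\bar\rho),\qquad\frac{W_2^2(\rho_t,\bar\rho)}{\sigma_t^2},\qquad1-\int\max_kp_kG_k,\qquad\bigg|\sum_kp_k\log\frac1{p_k}-\frac n2\log\frac{\cN(\rho_t)\cI(\rho_t)}{2\pi en}\bigg|
\]
is at most $2\cdot10^6\,\delta_t$.
\end{Corollary}

Here $\KL$ is the relative entropy and $W_2$ the Wasserstein distance. The third quantity is the least probability of error in guessing $k$ from a sample of $\bar\rho$. Hence almost extremal densities are close to outputs of reliable codes for the Gaussian channel. By the fourth bound, the entropy of the code is, up to $O(\delta_t)$, the deficit in Stam's inequality $\cN\cI\geq2\pi en$.

The exact extremals of \eqref{eq:tam} are as follows.

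\begin{Theorem}\label{thm:equality}
Let $\mu,\nu\in\probt$ and $T>0$. Equality holds in \eqref{eq:tam} at some $t\in(0,T)$ if and only if $\mu$ and $\nu$ are Gaussian with the same mean and covariances $a\,\Id$, $b\,\Id$ for some $a,b\geq0$. In that case it holds at every $t\in(0,T)$.
\end{Theorem}

This corrects Theorem 1.2 in the December 2020 arXiv version of \cite{Tamanini20}, which lists only forward and backward heat flows. The argument there uses that equality in the Cauchy--Schwarz inequality forces $v_t=\pm\nabla\log\rho_t$, whereas it only forces proportionality; $f=g=Ce^{-|x|^2}$ is one of the missing cases.

Next, the linear dependence on $\delta_t$ cannot be improved, and reliable codes do produce small deficits, again with dimension-free constants. Below, $\rH$ denotes the entropy of a discrete random variable.

\begin{Theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item For every $n\geq2$ and $\delta\in(0,n]$ there are a heat flow in $\R^n$ and a time $t$ with $\delta_t=\delta$ and $\cD_t\geq\delta/8$.
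\item Let $X_0$ have a discrete law $\mu\in\probt$, let $Z\sim\gamma$ be independent of $X_0$, and assume that $\epsilon:=\rH(X_0\,|\,X_0+\sqrt{2T}Z)\leq1/8$. Then the heat flow $\sfP_t\mu$ satisfies $\delta_t\leq80\,\epsilon$ for some $t\in[T/4,T/2]$.
\end{enumerate}
\end{Theorem}

By (ii), the number of components in Corollary \ref{cor:mixture} cannot be bounded in terms of $n$, however small $\delta_t$ is (Remark \ref{rem:many}).

The same method improves the trace of Shenfeld's matrix inequality. Consider the symmetric matrices
\[
A_t:=\int\nabla\log\rho_t\otimes\nabla\log\rho_t\,\rho_t,\qquad B_t:=\int\nabla v_t\,\rho_t,
\]
and let $a_t>0$ be the least eigenvalue of $A_t$. Put $\cD^*_t:=\cD(\rho^*,w^*)$, where $\rho^*$ is the image of $\rho_t$ under $x\mapsto A_t^{1/2}x$ and $w^*(A_t^{1/2}x):=A_t^{-1/2}(v_t(x)-B_tx)$. The model clouds now have covariance $A_t^{-1}$. Norms of matrices are always Hilbert--Schmidt norms.

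\begin{Theorem}\label{thm:matrix}
In the setting of Theorem \ref{thm:main}, for all $t\in(0,T)$
\[
\frac{\d^2}{\d t^2}\cN(\rho_t)\leq\frac2n\cN(\rho_t)\Big(\frac2n(\tr B_t)^2-|A_t|^2-|B_t|^2-10^{-6}a_t^2\,\cD_t^*\Big).
\]
\end{Theorem}

Dropping the last term gives back the trace of \cite[(1.6)]{Shenfeld23} for entropic interpolations. All our results are Euclidean; we do not address the Riemannian theorem of \cite{Tamanini20}.

Gaussian mixtures have appeared in neighbouring stability problems. Eldan, Lehec and Shenfeld \cite{ELS20} showed that a measure with small logarithmic Sobolev deficit is close in $W_2$ to a mixture, and Wei and Wu \cite{WeiWu22} proved sharp stability for critical points of the logarithmic Sobolev inequality, in a fixed dimension and for a prescribed number of bubbles. In our problem the logarithmic Sobolev deficit may be arbitrarily large while $\delta_t$ tends to zero, and no bound on the number of bubbles is available.

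We borrow several tools. Decomposing a measure by conditioning on a noisy observation is the principle of stochastic localization \cite{Eldan18,EAM22}; here the observed quantity is a nonlinear function built from the score. We compare entropies through a coupling in the manner of Polyanskiy and Wu \cite{PW16}, and our coupling is given by the dynamics of Hamiltonian Monte Carlo \cite{DKPR87}. The exponential clocks used to discretize the mixture come from the functional representation of Li and El Gamal \cite{LEG18}.

\medskip

Section \ref{sec:proof} contains the proofs of Theorem \ref{thm:main}, Corollary \ref{cor:mixture} and Theorem \ref{thm:matrix}. Theorems \ref{thm:equality} and \ref{thm:sharp} are proved in Section \ref{sec:sharp}.

\section{Proof by noisy observations}\label{sec:proof}

After an informal outline, we compute $\delta_t$ in Section \ref{sec:deficit}. This reduces the problem to a statement about a single density, whose two ingredients are established in Sections \ref{sec:estimation} and \ref{sec:quant} and combined in Section \ref{sec:end}.

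We write $\cH(X)$ for the differential entropy of a random vector and $\rI(X;Y)$ for mutual information. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of the vectors to which it is added. Two classical facts will be used repeatedly.

The first consists of the inequalities of Talagrand \cite{Talagrand96} and Stam--Gross \cite{Stam59,Gross75}:
\begin{equation}\label{eq:lsi}
W_2^2(u,\gamma_c)\leq2\,\KL(u\,|\,\gamma_c)\leq\cI(u\,|\,\gamma_c):=\int\Big|\nabla\log\frac u{\gamma_c}\Big|^2u .
\end{equation}
If $u$ has finite second moment and finite Fisher information, it follows that
\begin{equation}\label{eq:lsi2}
0\leq\cH(u)-\cH(\gamma)+\frac{\cI(u)-n}2\leq\frac12\cI(u\,|\,\gamma_c),
\end{equation}
because the middle term equals $\frac12\cI(u\,|\,\gamma_c)-\KL(u\,|\,\gamma_c)$.

The second is the I-MMSE formula \cite{GSV05}. For a square-integrable random vector $S$ and $s>0$, let
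\[
\sfi_S(s):=\rI(S;\sqrt sS+Z),\qquad\sfe_S(s):=\E\big|S-\E[S\,|\,\sqrt sS+Z]\big|^2 .
\]
Then
\begin{equation}\label{eq:immse}
\sfi_S'=\tfrac12\sfe_S,\qquad\text{and $\sfe_S$ is non-increasing.}
\end{equation}

\subsection{Heuristics}

This subsection only motivates the argument. Suppose that $X$ has a density $\rho=\sum_kp_k\gamma_{c_k}$ with distant centres. Then $m(x):=x+\nabla\log\rho(x)$ is close to $c_k$ on the bulk of the $k$-th component, so $m(X)$ is a natural definition of ``the centre of $X$'' for a general density as well. After rescaling, $\delta_t$ controls $\E|\nabla m(X)|^2$. Since $\rho$ need not satisfy any uniform Poincar\'e inequality, this does not make $m$ nearly constant. We want to show instead that $m(X)$ is nearly discrete.

A random vector with well separated values can be recovered from a noisy observation, and reducing the noise further brings no new information. We therefore expect $s\mapsto\sfi_{m(X)}(s)$ to have a plateau, at the height $\sum_kp_k\log(1/p_k)\approx\cH(\rho)-\cH(\gamma)$. This last expression makes sense for any $\rho$, and we shall prove matching upper and lower bounds around it. By \eqref{eq:immse}, a plateau means a small estimation error. It will remain to show that, conversely, any vector with a small estimation error is nearly discrete.

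\subsection{The deficit}\label{sec:deficit}

Set $\varphi_t:=\log\sfP_tf$, $\psi_t:=\log\sfP_{T-t}g$, $\ell_t:=\varphi_t+\psi_t=\log\rho_t$ and $\vartheta_t:=\psi_t-\varphi_t$, so that $v_t=\nabla\vartheta_t$. The formulas \eqref{eq:derivatives} below are due to L\'eonard \cite{Leonard13}; we check that they hold under our assumptions. Integrations by parts rest on the fact that $\int\dive F=0$ for every smooth vector field with $F,\dive F\in L^1$.

\begin{Lemma}\label{lem:deficit}
Let $\mu,\nu\in\probt$. The function $t\mapsto\cN(\rho_t)$ is in $C([0,T])\cap C^2((0,T))$. For $t\in(0,T)$ the density $\rho_t$ is smooth and positive, the fields $x$, $\nabla\ell_t$, $v_t$, $\nabla^2\ell_t$, $\nabla v_t$ are in $L^2(\rho_t)$, and the energy does not depend on $t$. Moreover
\begin{equation}\label{eq:derivatives}
\frac{\d}{\d t}\cH(\rho_t)=\int(\dive v_t)\rho_t,\qquad\frac{\d^2}{\d t^2}\cH(\rho_t)=-\int\big(|\nabla^2\ell_t|^2+|\nabla v_t|^2\big)\rho_t,
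\end{equation}
\begin{equation}\label{eq:delta}
\delta_t=\sigma_t^4\int\Big(|\nabla^2\ell_t+\sigma_t^{-2}\Id|^2+|\nabla v_t-\lambda_t\Id|^2\Big)\rho_t .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Integrability.} By \eqref{eq:coupling}, $\sfP_Tf$ and $\sfP_Tg$ are finite at some point. Hence $\sfP_tf$ and $\sfP_tg$ are smooth positive solutions of the heat equation for $0<t<T$. Let $(X_0,X_T)$ have the law \eqref{eq:coupling} and put
\[
X_t:=\Big(1-\frac tT\Big)X_0+\frac tTX_T+\beta_tZ,\qquad\beta_t^2:=\frac{2t(T-t)}T .
\]
The law of $(X_0,X_t,X_T)$ is $f(\d z)\,\sfr_t(z,x)\,\sfr_{T-t}(x,z')\,\d x\,g(\d z')$. Thus $X_t$ has density $\rho_t$, and $X_0,X_T$ are conditionally independent given $X_t$. The density $\rho_t$ is bounded and has finite second moment, so $\ell_t\in L^1(\rho_t)$. We also have
\begin{equation}\label{eq:laplace}
\log\E\big[e^{\langle\xi,X_0-x\rangle}\,\big|\,X_t=x\big]=\varphi_t(x+2t\xi)-\varphi_t(x)+t|\xi|^2,\qquad\xi\in\R^n,
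\end{equation}
and the analogous identity for $X_T$, $\psi_t$ and $T-t$. In particular
\[
\nabla\varphi_t(X_t)=\frac{\E[X_0-X_t|X_t]}{2t},\qquad\nabla\psi_t(X_t)=\frac{\E[X_T-X_t|X_t]}{2(T-t)}
\]
are bounded in $L^2$, locally uniformly in $t$. By conditional independence the energy equals
\[
-2\,\E\langle\nabla\varphi_t,\nabla\psi_t\rangle(X_t)=-\frac{\E\langle X_0-X_t,X_T-X_t\rangle}{2t(T-t)}=\frac{\E|X_T-X_0|^2}{2T^2}-\frac nT .
\]

For a random vector $U$ write $\bar U:=U-\E[U|X_t]$. Then $(1-t/T)\bar X_0+(t/T)\bar X_T=-\beta_t\bar Z$. Conditioning on $(X_0,X_t)$ removes $\bar X_T$, and so $(1-t/T)\|\bar X_0\|_{L^p}\leq2\beta_t\|Z\|_{L^p}$ for all $p\in[1,\infty)$. The same argument applies to $\bar X_T$. By \eqref{eq:laplace}, the spatial derivatives of $\varphi_t,\psi_t$ of order at least two are polynomials in the conditional moments of $\bar X_0,\bar X_T$. They are therefore bounded in every $L^p(\rho_t)$, $p<\infty$, locally uniformly in $t\in(0,T)$.

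\emph{Derivatives.} The heat equations give
\[
\partial_t\rho_t+\dive(\rho_tv_t)=0,\qquad\partial_t\vartheta_t=-\Delta\ell_t-\tfrac12|\nabla\vartheta_t|^2-\tfrac12|\nabla\ell_t|^2 .
\]
With $D_t:=\partial_t+v_t\cdot\nabla$ we deduce
\[
D_t\ell_t=-\Delta\vartheta_t,\qquad D_t\Delta\vartheta_t=-|\nabla^2\vartheta_t|^2-|\nabla^2\ell_t|^2-\rho_t^{-1}\dive(\rho_t\nabla\Delta\ell_t).
\]
On compact time intervals $v_t$ is smooth and integrable against $\rho_t\,\d x\,\d t$, so its flow exists almost everywhere and transports $\rho_t$ \cite[Proposition 8.1.8]{AGS08}. The right-hand sides above are integrable too, and $\int\dive(\rho_t\nabla\Delta\ell_t)=0$. Integrating along the flow yields \eqref{eq:derivatives} in time-integrated form. The right-hand sides of \eqref{eq:derivatives} are continuous in $t$ by uniform integrability, so $\cH(\rho_t)$ is $C^2$.

Since $\int\Delta\ell_t\,\rho_t=-\cI$ and $\cH'=n\lambda_t$, the right-hand side $\delta$ of \eqref{eq:delta} satisfies $-\cH''=(\cI^2+\cH'^2)/n+\delta\,\cI^2/n^2$. Also $\cH'=-\int\langle v_t,\nabla\ell_t\rangle\rho_t$, whence $\cR_t=2\cons_T+\cI-\cH'^2/\cI$. Therefore
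\[
\cN''=\cN\Big(\frac4{n^2}\cH'^2+\frac2n\cH''\Big)=\frac{2\cN}{n^2}\Big(\cH'^2-\cI^2-\frac{\delta\,\cI^2}n\Big)=\frac{4\cN\cI}{n^2}\Big(\cons_T-\frac{\cR_t}2-\frac\delta{2\sigma_t^2}\Big),
\]
that is, $\delta=\delta_t$.

\emph{Endpoints.} As $t\downarrow0$ we have $X_t\to X_0$ in $L^2$, so $\limsup\cH(X_t)\leq\cH(X_0)$ by upper semicontinuity. If $\cH(X_0)>-\infty$, data processing along the Markov chain $X_0,X_t,X_T$ gives
\[
\cH(X_t)=\cH(X_t|X_T)+\rI(X_t;X_T)\geq\cH(X_0|X_T)+n\log(1-t/T)+\rI(X_0;X_T),
\]
and the right-hand side equals $\cH(X_0)+n\log(1-t/T)$. This proves continuity at $0$, and the endpoint $T$ is symmetric.
\end{proof}

In view of \eqref{eq:delta}, our task is to prove the following statement, in which time plays no role.

\begin{Proposition}\label{prop:static}
Let $\rho$ be a smooth positive probability density on $\R^n$ with finite second moment and $\cI(\rho)=n$, and let $w\in L^2(\rho)$ be a smooth vector field. If
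\[
\delta:=\int\big(|\nabla^2\log\rho+\Id|^2+|\nabla w|^2\big)\rho<\infty,
\]
then there is a splitting whose cost \eqref{eq:cost} is at most $10^6\delta$.
\end{Proposition}

\subsection{Recovering the centre}\label{sec:estimation}

Under the assumptions of Proposition \ref{prop:static}, let $X$ have density $\rho$ and define
\[
W(x):=-\nabla\log\rho(x),\qquad m(x):=x-W(x),\qquad M:=(m,w):\R^n\to\R^{2n}.
\]
Then $M(X)$ is square-integrable and
\begin{equation}\label{eq:basic}
\E|W(X)|^2=n,\qquad\E|\nabla M(X)|^2=\delta,\qquad\E\tr\nabla m(X)=n-\cI(\rho)=0 .
\end{equation}

\begin{Lemma}\label{lem:mmse}
We have $\sfe_{M(X)}(4)\leq9\delta$.
\end{Lemma}

\begin{proof}
We may assume $\delta>0$, since otherwise $M$ is constant. The number $\Lambda:=\cH(\rho)-\cH(\gamma)$ is finite by \eqref{eq:lsi2}. We abbreviate $\sfi:=\sfi_{m(X)}$ and $\sfe:=\sfe_{m(X)}$.

\smallskip
\emph{Step 1: upper bound on the information.} Let $Y:=\sqrt sM(X)+Z$. The conditional density of $X$ given $Y=y$ is $\rho^y(x)\propto\rho(x)\exp(-|y-\sqrt sM(x)|^2/2)$. Hence
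\[
(\nabla\log\rho^Y)(X)=-W(X)+\sqrt s\,\nabla M(X)^{\sf T}Z,\qquad\E\,\cI(\rho^Y)=n+s\delta .
\]
The first inequality in \eqref{eq:lsi2} gives $\cH(X|Y)\geq\cH(\gamma)-s\delta/2$. Since $\sfi_{M(X)}(s)=\rI(X;Y)$, this means
\begin{equation}\label{eq:upper}
\sfi_{M(X)}(s)\leq\Lambda+s\delta/2 .
\end{equation}

\smallskip
\emph{Step 2: a stationary flow.} Fix $s\in(1,2]$ and write $\varepsilon:=s^{-1/2}=\sin\tau$, with $\tau\in[\pi/4,\pi/2)$. Consider the Hamiltonian system
\[
\dot\xi_r=\eta_r,\qquad\dot\eta_r=-W(\xi_r),
\]
where $\xi_0=X$ and $\eta_0\sim\gamma$ is independent of $X$. Its local flow preserves the Lebesgue measure and the function $\rho(\xi)\gamma(\eta)$, hence also the measure $\rho\otimes\gamma$. Consequently the expected length of the trajectory, up to the minimum of $\tau$ and the explosion time, is at most $\tau\,\E(|\eta_0|+|W(X)|)<\infty$. A trajectory of finite length cannot explode. So the solution exists almost surely on $[0,\tau]$, and $(\xi_r,\eta_r)\sim\rho\otimes\gamma$ for every $r$.

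Put $m_r:=m(\xi_r)$, $W_r:=W(\xi_r)$ and
\[
G_r:=\sin(\tau-r)\,W_r-\cos(\tau-r)\,\eta_r .
\]
Since $\dot m_r=\nabla m(\xi_r)\eta_r$, stationarity and \eqref{eq:basic} give
\begin{equation}\label{eq:mdot}
\E|\dot m_r|^2\leq\delta,\qquad\E\langle G_r,\dot m_r\rangle=-\cos(\tau-r)\,\E\tr\nabla m(X)=0 .
\end{equation}
From $\dot W_r=\eta_r-\dot m_r$ we get $\dot G_r=-\sin(\tau-r)\dot m_r$, and thus $\|G_\tau-G_r\|_{L^2}\leq\frac12(\tau-r)^2\sqrt\delta$. Define
\[
U:=m_0+\varepsilon G_0,\qquad V:=m_\tau+\varepsilon G_\tau,\qquad R:=U-V=-\int_0^\tau\big(1-\varepsilon\sin(\tau-r)\big)\dot m_r\,\d r .
\]
The weight in the last integral lies in $[0,1]$, so \eqref{eq:mdot} yields
\begin{equation}\label{eq:R}
\E|R|^2\leq\tau^2\delta,\qquad|\E\langle G_\tau,R\rangle|\leq\int_0^\tau|\E\langle G_\tau-G_r,\dot m_r\rangle|\,\d r\leq\frac{\tau^3}6\delta .
\end{equation}

\smallskip
\emph{Step 3: the entropies of $U$ and $V$.} The vector $G_\tau=-\eta_\tau$ is standard Gaussian and independent of $m_\tau$, which has the law of $m(X)$. Hence
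\begin{equation}\label{eq:hV}
\cH(V)=\sfi(s)+\cH(\gamma)+n\log\varepsilon .
\end{equation}
On the other hand $U=X-(\cos\tau)F$, where $F:=(\cos\tau)W(X)+(\sin\tau)\eta_0$. The linear map $(X,F)\mapsto(U,F)$ has determinant one, so
\[
\cH(U)+\cH(F)\geq\cH(U,F)=\cH(X,F)=\cH(\rho)+\cH(\gamma)+n\log\varepsilon .
\]
As $\E|F|^2=n$, we have $\cH(F)\leq\cH(\gamma)$. Together with \eqref{eq:hV} this gives
\begin{equation}\label{eq:gap}
\Lambda-\sfi(s)\leq\cH(U)-\cH(V).
\end{equation}

Let $q$ be the density of $V$ and $\hat m(y):=\E[m_\tau|V=y]$. Differentiating the Gaussian convolution, we find
\[
-\nabla\log q(y)=s\,(y-\hat m(y)),\qquad-\nabla^2\log q(y)=s\,\Id-s^2\,{\rm Cov}(m_\tau|V=y)\leq s\,\Id .
\]
By Gibbs' inequality and Taylor's formula,
\[
\cH(U)\leq-\E\log q(V+R)\leq\cH(V)+s\,\E\langle V-\hat m(V),R\rangle+\frac s2\E|R|^2 .
\]
Now $V-\hat m(V)=\varepsilon G_\tau+(m_\tau-\hat m(V))$ and $\E|m_\tau-\hat m(V)|^2=\sfe(s)$. Thus \eqref{eq:R} and \eqref{eq:gap} imply
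\begin{equation}\label{eq:riccati}
\Lambda-\sfi(s)\leq\Big(\frac{\tau^3}{6\sin\tau}+\frac{\tau^2}{2\sin^2\tau}\Big)\delta+\frac\tau{\sin^2\tau}\sqrt{\delta\,\sfe(s)}\leq2\delta+\frac\pi2\sqrt{\delta\,\sfe(s)} .
\end{equation}
In the last step we used $\sin\tau\geq\sin^2\tau\geq2\tau/\pi$ on $[\pi/4,\pi/2]$, where $\sin^2$ is concave, and $\pi^3/48+\pi^2/8<2$.

\smallskip
\emph{Step 4: a Riccati inequality.} The function $y(s):=\Lambda-\sfi(s)-2\delta$ satisfies $y'=-\sfe/2\leq0$ by \eqref{eq:immse}. If $y(2)>0$, then $y>0$ on $(1,2]$, and \eqref{eq:riccati} gives $y^2\leq-\frac{\pi^2}2\delta\,y'$. In other words $(1/y)'\geq2/(\pi^2\delta)$ on $(1,2]$, whence $y(2)\leq\pi^2\delta/2<5\delta$. So in every case
\[
\sfi_{M(X)}(2)\geq\sfi(2)\geq\Lambda-7\delta,
\]
where the first inequality holds because $m$ is a component of $M$. By \eqref{eq:immse} and \eqref{eq:upper},
\[
\sfe_{M(X)}(4)\leq\frac12\int_2^4\sfe_{M(X)}(s)\,\d s=\sfi_{M(X)}(4)-\sfi_{M(X)}(2)\leq2\delta+7\delta .\qedhere
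\]
\end{proof}

\subsection{Quantization}\label{sec:quant}

We now replace the observation by a discrete label which still locates the signal, and which is almost determined by it.

\begin{Lemma}\label{lem:quant}
Let $S$ be a square-integrable random vector in $\R^d$ and $Y:=S+Z$. There are a Borel map $\kappa:\R^d\to\mathbb N$ and points $z_k\in\R^d$ such that $K:=\kappa(Y)$ satisfies
\[
\E|S-z_K|^2+\rH(K|S)\leq2\cdot10^4\,\sfe_S(1).
\]
\end{Lemma}

\begin{proof}
Let $\alpha$ be the law of $S$ and $\alpha_y(\d z)\propto e^{-|y-z|^2/2}\alpha(\d z)$ its conditional law given $Y=y$. Denote by $\hat S(y)$ the mean of $\alpha_y$ and put $V(y):=\int|z-\hat S(y)|^2\alpha_y(\d z)$. For $x\in\R^d$, the symbols $\PP_x,\E_x$ refer to $Y\sim\gamma_x$. Define
\[
\omega(x):=\E_x\int|z-x|^2\alpha_Y(\d z)=\E_x|\hat S(Y)-x|^2+\E_xV(Y).
\]
This function is lower semicontinuous by Fatou's lemma, and $\E\,\omega(S)=2\sfe_S(1)$.

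\smallskip
\emph{Step 1: cells.} We start with Le Cam's two-point argument. If $|x-x'|\leq4$, the measure with density $\min(\gamma_x,\gamma_{x'})$ has mass at least $\PP(|Z_1|\geq2)>1/25$. The triangle inequality in $L^2$ of this measure, applied to $x-x'=(x-\hat S)+(\hat S-x')$, gives
\begin{equation}\label{eq:twopoint}
|x-x'|\leq5\big(\sqrt{\omega(x)}+\sqrt{\omega(x')}\big)\qquad\text{whenever }|x-x'|\leq4 .
\end{equation}
Hence the distance between two points of the closed set $\mathcal G:=\{\omega\leq10^{-3}\}$ is either less than $1/3$ or greater than $4$. So $\mathcal G$ is a union of at most countably many compact clusters, of diameter at most $1/3$ and at mutual distance at least $4$. In each cluster choose a minimum point of $\omega$ and take the open unit ball around it. These balls are disjoint. Complete them to a countable Borel partition $(C_k)$ of $\R^d$ such that each $C_k$ lies in a unit ball, whose centre we call $z_k$. Put
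\[
P_y(k):=\alpha_y(C_k),\qquad Q_x(k):=\E_xP_Y(k).
\]
If $x\in\mathcal G\cap C_j$, then $\omega(z_j)\leq\omega(x)$, and $x$ is at distance at least $2/3$ from the complement of $C_j$. By \eqref{eq:twopoint} and Markov's inequality,
\begin{equation}\label{eq:good}
|x-z_j|^2\leq100\,\omega(x),\qquad\E_x[1-P_Y(j)]\leq3\,\omega(x).
\end{equation}

From now on we ignore the cells with $\alpha(C_k)=0$, so that all $P_y(k)$ are positive. We have $\nabla_yP_y(k)=\int_{C_k}(z-\hat S(y))\alpha_y(\d z)$. The Cauchy--Schwarz inequality, followed by the logarithmic Sobolev inequality for $\gamma_x$ applied to each function $y\mapsto P_y(k)$, gives
\begin{equation}\label{eq:KLcells}
\sum_k\frac{|\nabla_yP_y(k)|^2}{P_y(k)}\leq V(y),\qquad\E_x\KL(P_Y\,|\,Q_x)\leq\frac12\E_xV(Y)\leq\frac{\omega(x)}2 .
\end{equation}

\smallskip
\emph{Step 2: a random quantizer.} Let $(\zeta_k)$ be independent exponential variables of mean one, independent of $(S,Z)$, and let $\mathbf P,\mathbf E$ refer to them. For fixed $y$, the variables $\zeta_k/P_y(k)$ are independent exponentials whose rates sum to one. Their minimum is thus exponential of mean one, and it is almost surely attained at a unique index $L(y)$, with law $P_y$. (On the exceptional event let $L(y)$ be a fixed index.) Define
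\[
\kappa(y):=\begin{cases}k&\text{if }P_y(k)>1/2,\\L(y)&\text{if there is no such }k.\end{cases}
\]
In both cases $\mathbf P(\kappa(y)=k)\leq2P_y(k)$ for all $k$. Since $C_k$ lies in the unit ball around $z_k$,
\begin{equation}\label{eq:distortion}
\mathbf E|x-z_{\kappa(y)}|^2\leq4\int|z-x|^2\alpha_y(\d z)+4 .
\end{equation}

To estimate the entropy of the label, set $\theta_k:=Q_x(k)/\zeta_k$ and $\Sigma:=\sum_k\theta_k^2$. From $\mathbf P(\theta_k>r)\leq Q_x(k)/r$ we get $\mathbf E\min(\theta_k^2,r^2)\leq2rQ_x(k)$. Hence $\mathbf P(\Sigma>r^2)\leq2/r$, and $\mathbf E\log^+\Sigma\leq2+2\log2$. Consider the probability vector
\[
R_x(k):=\frac12Q_x(k)+\frac{\theta_k^2}{2\Sigma},
\]
which does not depend on $y$. We claim that
\begin{equation}\label{eq:length}
\mathbf E\big[-\log R_x(\kappa(y))\big]\leq2\,\KL(P_y\,|\,Q_x)+5 .
\end{equation}
If $P_y(k)>1/2$, data processing gives $\KL(P_y\,|\,Q_x)\geq-\frac12\log Q_x(k)-\log2$, and \eqref{eq:length} follows from $R_x\geq Q_x/2$. Otherwise, with $L=L(y)$,
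\[
-\log R_x(L)\leq\log2+\log\Sigma+2\log\frac{\zeta_L}{P_y(L)}+2\log\frac{P_y(L)}{Q_x(L)} .
\]
The third term has non-positive mean by Jensen's inequality, and the fourth has mean $2\KL(P_y\,|\,Q_x)$. As $2+3\log2<5$, the claim is proved.

Combining \eqref{eq:KLcells}, \eqref{eq:distortion} and \eqref{eq:length}, we obtain for every non-random Borel set $\Omega\subset\R^d$
\begin{equation}\label{eq:Omega}
\mathbf E\,\E_x\Big[1_\Omega(Y)\big(|x-z_K|^2-\log R_x(K)\big)\Big]\leq5\,\omega(x)+9\,\PP_x(Y\in\Omega).
\end{equation}

\smallskip
\emph{Step 3: the cost at a point.} For fixed $(\zeta_k)$, let $\Phi(x)$ be the sum of $\E_x|x-z_K|^2$ and the entropy of $K$ under $\PP_x$. If $x\notin\mathcal G$, Gibbs' inequality and \eqref{eq:Omega} with $\Omega=\R^d$ give
\[
\mathbf E\,\Phi(x)\leq5\,\omega(x)+9\leq9005\,\omega(x).
\]

Let now $x\in\mathcal G\cap C_j$. Take $\Omega:=\{y:P_y(j)\leq1/2\}$ and $\epsilon:=\PP_x(Y\in\Omega)$, so that $\epsilon\leq6\,\omega(x)$ by \eqref{eq:good}. Outside $\Omega$ we have $\kappa=j$. Conditioning on $1_\Omega(Y)$, the entropy of $K$ under $\PP_x$ is therefore at most
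\[
\epsilon\log\frac1\epsilon+\epsilon+\E_x\big[-1_\Omega(Y)\log R_x(K)\big].
\]
We must bound the first term without losing a logarithm. Let $u(y):=\min\{1,(3-4P_y(j))^+\}$. Then $u=1$ on $\Omega$, $\PP_x(u>0)\leq12\,\omega(x)<1/e$ by \eqref{eq:good}, and $|\nabla u|^2\leq16V$ by \eqref{eq:KLcells}. In particular $\bar u:=\E_xu^2$ lies in $[\epsilon,1/e]$. The function $r\log(1/r)$ is increasing on $[0,1/e]$ and bounded by $1/e$, so the logarithmic Sobolev inequality yields
\[
\epsilon\log\frac1\epsilon\leq\bar u\log\frac1{\bar u}\leq2\,\E_x|\nabla u|^2+\E_x\Big[u^2\log\frac1{u^2}\Big]\leq\Big(32+\frac{12}e\Big)\omega(x)\leq37\,\omega(x).
\]
With \eqref{eq:good} and \eqref{eq:Omega} we conclude that
\[
\mathbf E\,\Phi(x)\leq(100+37+6+5+54)\,\omega(x).
\]

In all cases $\mathbf E\,\Phi\leq10^4\omega$. Integrating against $\alpha$ and using Tonelli's theorem, we find a realization of $(\zeta_k)$ with $\E\,\Phi(S)\leq2\cdot10^4\,\sfe_S(1)$, which is the assertion.
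\end{proof}

\subsection{Proof of the result}\label{sec:end}

\begin{proof}[Proof of Proposition \ref{prop:static}]
Apply Lemma \ref{lem:quant} to $S:=2M(X)$ and write $z_k=2(c_k,b_k)$. By Lemma \ref{lem:mmse}, $\sfe_S(1)=4\,\sfe_{M(X)}(4)\leq36\delta$. The conditional law of $K$ given $X$ depends only on $S$, so
\begin{equation}\label{eq:quantized}
4\,\E|M(X)-(c_K,b_K)|^2+\rH(K|X)\leq7.2\cdot10^5\,\delta .
\end{equation}
Discard the indices for which $\kappa^{-1}(k)$ is Lebesgue negligible, and set
\[
\chi_k(x):=\PP\big(\kappa(2M(x)+Z)=k\big).
\]
These functions are smooth and positive, and they sum to one. Differentiating the Gaussian kernel gives $\nabla\chi_k(x)=\E\big[2\nabla M(x)^{\sf T}Z\,1_{\{\kappa(2M(x)+Z)=k\}}\big]$. Hence $\sum_k|\nabla\chi_k|^2/\chi_k\leq4|\nabla M|^2$, and
\[
\E|\nabla\log\chi_K(X)|^2\leq4\delta .
\]
Finally $\nabla\log(\chi_k\rho/\gamma_{c_k})=\nabla\log\chi_k+m-c_k$ and $\E\log(1/\chi_K(X))=\rH(K|X)$. By \eqref{eq:quantized}, the cost of $(\chi_k,c_k,b_k)_k$ is at most
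\[
2\,\E|M(X)-(c_K,b_K)|^2+3\,\E|\nabla\log\chi_K(X)|^2+\rH(K|X)\leq(7.2\cdot10^5+12)\,\delta\leq10^6\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The regularity statement is part of Lemma \ref{lem:deficit}. By the same lemma and the choice of $\sigma_t$, the pair $(\tilde\rho,\tilde w)$ satisfies the assumptions of Proposition \ref{prop:static}, and \eqref{eq:delta} shows that its $\delta$ equals $\delta_t$. Hence $\cD_t\leq10^6\delta_t$, which is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixture}]
The four quantities are invariant under dilations, so we may work with $\rho:=\tilde\rho$ and standard Gaussians. Take the splitting given by Proposition \ref{prop:static}, and let $D_1,\dots,D_4$ be the contributions of the four terms of \eqref{eq:cost}, in order. Put $p_k:=\int\chi_k\rho$, $u_k:=\chi_k\rho/p_k$ and $G_k:=\gamma_{c_k}$, so that $D_1=\sum_kp_k\cI(u_k\,|\,G_k)$. By \eqref{eq:lsi} and joint convexity, both $2\KL(\rho\,|\,\bar\rho)$ and $W_2^2(\rho,\bar\rho)$ are at most $D_1$.

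Consider the laws $\Pi:=p_ku_k(x)\d x$ and $\bar\Pi:=p_kG_k(x)\d x$ on pairs $(k,x)$. Let $\hat k(x)$ be the least index maximizing $\chi_k(x)$, and let $E:=\{k\neq\hat k(x)\}$. Then $\Pi(E)=\int(1-\max_k\chi_k)\rho\leq D_4$. Moreover $\|\sqrt\Pi-\sqrt{\bar\Pi}\|_2^2\leq\KL(\Pi\,|\,\bar\Pi)\leq D_1/2$. Therefore
\[
1-\int\max_kp_kG_k\leq\bar\Pi(E)\leq\big(\sqrt{D_4}+\sqrt{D_1/2}\big)^2\leq2D_4+D_1 .
\]

Lastly, let $(K,X)\sim\Pi$ and $\Lambda:=\cH(\rho)-\cH(\gamma)=\frac n2\log\frac{\cN(\rho)\cI(\rho)}{2\pi en}$. Since $\sum_k\nabla\chi_k=0$, we have $\sum_kp_k\cI(u_k)=n+D_3$. Averaging \eqref{eq:lsi2} over the densities $u_k$ gives
\[
0\leq\Lambda-\rI(X;K)+D_3/2\leq D_1/2 .
\]
As $\rH(K)=\rI(X;K)+D_4$, we get $|\rH(K)-\Lambda|\leq D_1+D_3+D_4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
The matrix $A_t$ is positive definite, because an integrable positive function cannot be constant along a direction. The density $\rho^*$ has Fisher information matrix $\Id$, so Proposition \ref{prop:static} applies to $(\rho^*,w^*)$. At the point $A_t^{1/2}x$ we have
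\[
\nabla^2\log\rho^*+\Id=A_t^{-1/2}(\nabla^2\ell_t(x)+A_t)A_t^{-1/2},\qquad\nabla w^*=A_t^{-1/2}(\nabla v_t(x)-B_t)A_t^{-1/2}.
\]
Using $A_t=-\int\nabla^2\ell_t\,\rho_t$ and \eqref{eq:derivatives}, we obtain
\[
10^{-6}a_t^2\,\cD_t^*\leq\int\big(|\nabla^2\ell_t+A_t|^2+|\nabla v_t-B_t|^2\big)\rho_t=-\cH''-|A_t|^2-|B_t|^2 .
\]
It remains to note that $\cN''=\frac2n\cN\big(\frac2n\cH'^2+\cH''\big)$ and $\cH'=\tr B_t$.
\end{proof}

\begin{Remark}\label{rem:zero}
Suppose that $\cD(\rho,w)=0$, and take splittings whose costs tend to $0$. The maps $x\mapsto(\sqrt{\chi_k(x)})_k\in\ell^2$ then have vanishing Dirichlet energy on every ball. By the Poincar\'e inequality on balls, along a subsequence $\sum_k\min(\chi_k(x),\chi_k(x'))\to1$ for almost every $(x,x')$. With $M:=(x+\nabla\log\rho,w)$, we may also assume that $\Psi(x):=\sum_k\chi_k(x)|M(x)-(c_k,b_k)|^2\to0$ almost everywhere. Since
\[
|M(x)-M(x')|^2\sum_k\min(\chi_k(x),\chi_k(x'))\leq2\Psi(x)+2\Psi(x'),
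\]
the map $M$ is constant, that is, $\rho=\gamma_c$ and $w$ is constant. In particular the new term in \eqref{eq:main} is non-zero whenever $\delta_t>0$.
\end{Remark}

\section{Equality and sharpness}\label{sec:sharp}

We keep the notation of Section \ref{sec:deficit}.

\begin{proof}[Proof of Theorem \ref{thm:equality}]
Equality in \eqref{eq:tam} at time $t$ means $\delta_t=\cR_t=0$. By \eqref{eq:delta} this happens if and only if, for some $c\in\R^n$, both $\nabla\ell_t$ and $v_t$ are constant multiples of $x-c$. Equivalently, so are $\nabla\varphi_t$ and $\nabla\psi_t$.

Assume this is the case. Then $X_t$ is an isotropic Gaussian with mean $c$. By \eqref{eq:laplace}, the law of $X_0-c$ given $X_t=x$ is Gaussian, with a scalar covariance independent of $x$ and with mean a constant multiple of $x-c$. Thus $\mu$ is an isotropic Gaussian with mean $c$, possibly degenerate. The same argument applies to $\nu$.

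Conversely, let $\mu,\nu$ be as in the statement, with mean $0$. If $ab>0$, set $r:=\sqrt{ab+T^2}-T$, so that $ab-r^2=2Tr>0$. The Gaussian coupling with cross-covariance $r\,\Id$ has a density proportional to
\[
\exp\Big(-\frac{b|z|^2+a|z'|^2}{4Tr}+\frac{\langle z,z'\rangle}{2T}\Big),
\]
which is of the form \eqref{eq:coupling}. If $a=0$ we take $f=\mu$ and $g=\nu/\sfr_T(0,\cdot)$, and the case $b=0$ is symmetric. In all cases each of $f,g$ is either a point mass at $0$ or has a density $Ce^{q|x|^2}$ with $q\in\R$. Hence $\nabla\varphi_t$ and $\nabla\psi_t$ are constant multiples of $x$ for every $t\in(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $j:=\lfloor n/2\rfloor$ and choose $\varepsilon\in(0,1)$ with $4j\varepsilon^2=\delta$. Let $A$ be the diagonal matrix whose first $j$ entries are $1+\varepsilon$, whose next $j$ entries are $1-\varepsilon$, and whose remaining entry, if any, is $1$. Consider the heat flow started from the centred Gaussian with covariance $A^{-1}-\frac12\Id$, at time $t=1/4$. Then $\rho_t$ has covariance $A^{-1}$, $v_t(x)=Ax$ and $\sigma_t=\lambda_t=1$. By \eqref{eq:delta}, $\delta_t=2|A-\Id|^2=\delta$.

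Take any splitting of finite cost, and define $u_k$ and $(K,X)$ as in the proof of Corollary \ref{cor:mixture}. For $i\leq j$ let $X^i$ be the $i$-th coordinate of $X$, and put $V_i:=\E\,{\rm Var}(X^i|K)\in(0,(1+\varepsilon)^{-1}]$. Integration by parts gives
\[
\E\Big[\big(X^i-\E[X^i|K]\big)\,\partial_i\log\frac{u_K}{\gamma_{c_K}}(X)\Big]=V_i-1 .
\]
By the Cauchy--Schwarz inequality, the first term of the cost is at least
\[
\sum_{i\leq j}\frac{(1-V_i)^2}{V_i}\geq\frac{j\varepsilon^2}{1+\varepsilon}\geq\frac\delta8 .
\]

(ii) Let $\Lambda_t:=\frac n2\log\frac{\cN(\rho_t)\cI(\rho_t)}{2\pi en}$. Along the heat flow $\cH'=\cI$, and the proof of Lemma \ref{lem:deficit} gives $\cI'=\cH''=-2\cI^2/n-\delta_t\cI^2/n^2$. Hence
\begin{equation}\label{eq:stam}
\Lambda_t'=\cI+\frac{n\,\cI'}{2\,\cI}=-\frac{\delta_t}{2\sigma_t^2}.
\end{equation}
Write $s:=1/(2t)$, $s_0:=1/(2T)$, $\sfi:=\sfi_{X_0}$ and $\sfe:=\sfe_{X_0}$. For $s\geq s_0$ we have $\sfi(s)-\sfi(s_0)\leq\rH(X_0)-\sfi(s_0)=\epsilon$. By \eqref{eq:immse} this implies $s\,\sfe(s)\leq4\epsilon\leq1/2$ whenever $s\geq2s_0$, that is, $t\leq T/2$. Moreover
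\[
\cH(\rho_t)=\sfi(s)+\frac n2\log\frac{2\pi e}s,\qquad\cI(\rho_t)=ns-s^2\sfe(s).
\]
Thus, for $t\leq T/2$,
\[
\sigma_t^2\leq4t\leq2T,\qquad\Lambda_t=\sfi(s)+\frac n2\log\Big(1-\frac{s\,\sfe(s)}n\Big)\in[\sfi(s)-4\epsilon,\sfi(s)].
\]
Integrating \eqref{eq:stam}, we conclude that
\[
\frac1{16}\min_{[T/4,T/2]}\delta_t\leq\int_{T/4}^{T/2}\frac{\delta_t}{2\sigma_t^2}\,\d t=\Lambda_{T/4}-\Lambda_{T/2}\leq5\epsilon .\qedhere
\]
\end{proof}

\begin{Remark}\label{rem:many}
Fix $n,N\geq1$ and $T=1$, and let $\mu$ be uniform on $N+1$ points at mutual distance at least $L$. As $L\to\infty$ we have $\epsilon\to0$ by Fano's inequality. So $\delta_t\to0$ at suitable times $t\in[1/4,1/2]$, where also $\sigma_t^2\leq2$. On the other hand, given any $N$ centres, one of the atoms of $\mu$ is at distance at least $L/2$ from all of them. Every mixture $\bar\rho$ of at most $N$ Gaussians with covariance $\sigma_t^2\Id$ therefore satisfies
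\[
W_2(\rho_t,\bar\rho)\geq\frac L{2\sqrt{N+1}}-\sqrt n-\sqrt{2n}\longrightarrow\infty .
\]
Hence neither Theorem \ref{thm:main} nor Corollary \ref{cor:mixture} holds with a bounded number of pieces, even if the constants may depend on $n$. In this example $\Lambda_t\to\log(N+1)$, so $\delta_t$ does not control the deficit in Stam's inequality either.
\end{Remark}

\end{document}
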